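# Know-Who with Explicit Names and Conceptual Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epstein and Naumov axiomatized the modalities "knows who", "knows", and "for all agents". This paper extends their strong completeness theorem to explicit names, multiple name spaces, and de re know-who. It also narrows the countermodels. All agents are present in all states, and each name space is a conceptual cover, apart from explicit names that are not declared both public (independent of the speaker) and singular (having one referent). Over a finite signature, a single non-theorem has a finite countermodel of this kind. Satisfiability is PSPACE-complete if all explicit names are public except possibly one singular name, and EXPTIME-complete otherwise. The paper also axiomatizes models in which every name is explicit; there, strong completeness needs an infinitary rule if a name space is infinite. Finally, with the original language and inference rules, the logic of $k$ names is finitely axiomatizable for each finite $k\ge1$, but the logic of $k$ public names is finitely axiomatizable exactly when $k=1$.

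## Introduction

An autonomous system usually has several ways to refer to a person. A delivery robot might know a customer by an account number, by a face, or as "my next recipient". Whether the robot knows who ordered a parcel depends on which of these count as an answer. This paper studies how the laws of knowing who depend on the available names.

### Deep Throat

During the Watergate investigation, reporter Bob Woodward relied on a source whom he called "my friend" and whom his newsroom called "Deep Throat". Only in 2005 was the source publicly confirmed to be Mark Felt of the FBI (Woodward 2005). For three decades, readers knew who the source was in the name space of nicknames, but not in that of legal names. Woodward, who had met Felt, knew of the man himself that he was the source.

The story involves two kinds of names. "Deep Throat" is *public*, because its reference does not depend on the speaker. It is also *singular*, because it refers to one person. "My friend" is neither.

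Epstein and Naumov (2021) proved strong completeness for a logic of know-who that has one name space and cannot mention particular names. Their countermodels use names that are neither public nor singular, and agents that exist in only some states. They left three questions open: completeness with explicit names, finite models and decidability, and multiple name spaces.

### Contribution

We answer all three questions and strengthen the original theorem.

1. Theorem 1 gives strong completeness with explicit names, multiple name spaces, and de re know-who, over models that may contain names absent from the language. For the original language, it shows that the original axioms are complete even if all agents exist in all states and, in each state, public names are in bijection with agents.
2. Theorems 2 and 3 give the finite model property for finite signatures and the exact complexity of satisfiability for every signature.
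3. Theorem 4 treats models in which every name is explicit.
4. Theorem 5 treats the original language over a fixed finite number of names. In this setting, requiring names to be public does change the logic.

### Outline

The next three sections define the models, the syntax, and the semantics. We then review the literature, list the axioms, and prove soundness and completeness. The last three technical sections deal with finite models and complexity, fully explicit name spaces, and finite name spaces.

## Grove-Halpern Models

A *signature* consists of a countable set $H$ of name spaces and pairwise disjoint countable sets $C_\eta$ of *explicit names*, one for each $\eta\in H$. These sets may be empty. Each explicit name may be declared public, singular, both, or neither. A name declared to be both is called *proper*. A signature is finite if $H$ and all sets $C_\eta$ are finite.

**Definition 1.** A *model* is a tuple $(S,A,P,\{\sim_a\}_{a\in A},\{N_\eta\}_{\eta\in H},I,\pi)$ with the following components.

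1. $S$ is a set of states and $A$ is a set of agents.
2. $P(a)\subseteq S$ is the set of states in which agent $a$ is present, and $\sim_a$ is an equivalence relation on $P(a)$. A pair $(a,s)$ with $s\in P(a)$ is a *view*.
3. The sets $N_\eta\supseteq C_\eta$ are nonempty and pairwise disjoint. The names in $N_\eta\setminus C_\eta$ are *implicit*.
4. For each view $(a,s)$ and name $n$, the set $I(a,s,n)$ of *referents* is a nonempty set of agents present in $s$.
5. $\pi(p)$ is a set of views for each propositional variable $p$.

A name $n$ is *public* if $I(a,s,n)$ never depends on $a$, and *singular* if $I(a,s,n)$ is always a singleton. Explicit names must have the properties declared for them.

With one name space and no explicit names, these are the models of Epstein and Naumov (2021), which go back to Grove and Halpern (1993). We require $N_\eta\neq\varnothing$ because the Necessitation rule for know-who needs it.

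Following Aloni (2005), a *conceptual cover* is a set of public singular names such that, in each state, each agent is the referent of exactly one of them.

**Definition 2.** A *cover model* is a model in which every agent is present in every state and, for each $\eta\in H$, the implicit and proper names in $N_\eta$ together form a conceptual cover.

Thus, if all explicit names are proper, each name space of a cover model is a conceptual cover.

## Syntax

Fix a countably infinite set of propositional variables. Formulae are given by

$$\varphi::=p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf K\varphi\mid\mathsf A\varphi\mid @_n\varphi\mid\mathsf W_\eta\varphi\mid\mathsf R\varphi,$$

where $n$ is an explicit name and $\eta\in H$. Other Boolean connectives are defined as usual, and $\mathsf E$ abbreviates $\neg\mathsf A\neg$.

Formulae express properties of an agent in a state. If $p$ means "is the source", then $\mathsf K@_{\text{Deep Throat}}\,p\wedge\neg\mathsf W_{\text{legal}}\,p$ describes a reader in 1980, and $\mathsf Rp$ describes Woodward.

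To treat the know-who modalities together, we take a new index $\rho$, write $\mathsf W_\rho$ for $\mathsf R$, and put $H^+=H\cup\{\rho\}$ and $C_\rho=\varnothing$. The *original language* has one name space, no explicit names, and no $\mathsf R$.

## Semantics

**Definition 3.** Satisfaction at a view $(a,s)$ is defined by the usual Boolean clauses and the following ones.

1. $(a,s)\Vdash p$ iff $(a,s)\in\pi(p)$.
2. $(a,s)\Vdash\mathsf K\varphi$ iff $(a,s')\Vdash\varphi$ for all $s'\sim_a s$.
3. $(a,s)\Vdash\mathsf A\varphi$ iff $(b,s)\Vdash\varphi$ for all $b$ present in $s$.
4. $(a,s)\Vdash @_n\varphi$ iff $(b,s)\Vdash\varphi$ for all $b\in I(a,s,n)$.
5. For $\eta\in H$, $(a,s)\Vdash\mathsf W_\eta\varphi$ iff there is $n\in N_\eta$ such that $(b,s')\Vdash\varphi$ for all $s'\sim_a s$ and all $b\in I(a,s',n)$.
6. $(a,s)\Vdash\mathsf R\varphi$ iff there is an agent $b$ such that $s'\in P(b)$ and $(b,s')\Vdash\varphi$ for all $s'\sim_a s$.

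The name in item 5 and the agent in item 6 are called *witnesses*.

## Related Literature

Items 1–5 of Definition 3, for one name space, come from Epstein and Naumov (2021). They took the subscript-free modalities from Seligman, Liu, and Girard (2013). Logics with agent-relative names were studied earlier by Grove and Halpern (1993) and Grove (1995).

The closest later work is by Epstein, Naumov, and Tao (2023). They consider de dicto and de re know-who together with $\mathsf K$ and $\mathsf A$, and show that none of the four is definable from the others. Their complete system does not include the de re modality. Our $\mathsf R$ has Hintikka's (1962) reading $\exists x\,\mathsf K$, and we make no claim about other de re readings. Wang (2017) studies this combination in a first-order language. Naumov and Ovchinnikova (2023) prove undefinability results for de re and de dicto knowledge about named agents. Naumov and Pavlova (2025) axiomatize de re and de dicto awareness.

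Several of our tools have precedents. Bílková, Christoff, and Roy (2021) give neighborhood semantics for a different logic of names. Balbiani and Fernández González (2020) relate frames with agent-indexed relations to fusions of modal logics. Our decision procedures use gluing as in the theory of fusions (Kracht and Wolter 1991) and type elimination (Pratt 1979). The boundary in Theorem 3 parallels the one for the universal modality found by Hemaspaandra (1996).

The infinitary rule and its Lindenbaum argument follow Goldblatt (1982). With finitely many names, know-who is a finite disjunction of boxes, like the "someone knows" modality axiomatized by Ding and Yang (2026), and we claim no novelty for the form of the Pigeonhole axiom. Lemma 13 follows a standard counting pattern for non-finite axiomatizability; see, for example, Hampson et al. (2019).

## Axioms

The system contains all propositional tautologies and the schemes below. Here $\Box\in\{\mathsf K,\mathsf A\}$, $\eta\in H^+$, and $n$ is an explicit name.

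1. Truth: $\Box\varphi\to\varphi$.
2. Distributivity: $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$, and the same for $@_n$.
3. Negative Introspection: $\neg\Box\varphi\to\Box\neg\Box\varphi$.
4. Know-Nobody: $\mathsf A\neg\varphi\to\neg\mathsf W_\eta\varphi$.
5. Know-All: $\mathsf{KA}(\varphi\to\psi)\to(\mathsf W_\eta\varphi\to\mathsf W_\eta\psi)$.
6. Introspection of Know-Who: $\mathsf W_\eta\varphi\to\mathsf K\mathsf W_\eta\varphi$.
7. Presence: $\mathsf A\varphi\to@_n\varphi$.
8. Reference: $\neg@_n\bot$.
9. Witness: $\mathsf K@_n\varphi\to\mathsf W_\eta\varphi$, if $n\in C_\eta$.
10. Self: $\mathsf K\varphi\to\mathsf R\varphi$.
11. Publicity: $@_n\varphi\to\mathsf A@_n\varphi$, if $n$ is declared public.
12. Singularity: $\neg@_n\varphi\to@_n\neg\varphi$, if $n$ is declared singular.

The rules are Modus Ponens and Necessitation for $\mathsf K$, $\mathsf A$, and each $\mathsf W_\eta$. Necessitation for $@_n$ follows by Presence. The notation $\Gamma\vdash\varphi$ means that $\varphi$ follows from $\Gamma$ and the theorems by Modus Ponens alone.

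In the original language only axioms 1–6 remain. We call the resulting system, which is that of Epstein and Naumov, the *original system*.

## Soundness

**Lemma 1.** *Every theorem holds at every view of every model.*

*Proof.* Fix a view $(a,s)$. The candidate witnesses for $\mathsf W_\eta$ are the names in $N_\eta$ or, if $\eta=\rho$, the agents present throughout the $\sim_a$-class of $s$. Each candidate determines a set of views, respectively

$$\{(b,s')\mid s'\sim_a s,\ b\in I(a,s',n)\}\quad\text{or}\quad\{(b,s')\mid s'\sim_a s\}.$$

Formula $\mathsf W_\eta\varphi$ says that $\varphi$ holds throughout one of these sets.

Each of the sets contains a view of state $s$, which gives axiom 4. Each contains only views of states in the class of $s$, which gives axiom 5. The family of sets depends only on $a$ and this class, which gives axiom 6.

Explicit names are candidates, and $a$ is a candidate for $\mathsf R$. This gives axioms 9 and 10. A candidate always exists, so Necessitation for $\mathsf W_\eta$ preserves validity. The remaining axioms and rules follow directly from items 2 and 4 of Definition 1. ∎

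## Completeness Overview

The proof has two independent steps. The first builds a *skeleton*, a neighborhood structure whose points stand for views. A skeleton has no agents and no implicit names. In their place it has *clues*, which are the sets of points over which a witness can range. Since a clue is just a set, maximal consistent sets need not be constructed in pairs.

The second step turns an arbitrary skeleton into a cover model. The difficulty is to avoid accidental knowledge. The original proof disables an unwanted name by letting it refer to everybody, which a singular name cannot do. Nor can an unwanted de re witness be removed, since all agents are present everywhere. Instead, we let each unwanted name or agent range over all relevant points as the state varies.

Each agent's information sets must also partition the states. To achieve this, we make the choice of an information set for each agent a part of the state. No unraveling is involved, so a finite skeleton over a finite signature gives a finite model.

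## Completeness

### Skeletons

**Definition 4.** A *basic skeleton* consists of a nonempty set $T$ of points and the following data.

1. Two equivalence relations on $T$, with classes $[t]_{\mathsf K}$ and $[t]_{\mathsf A}$.
2. For each explicit name $n$ and point $t$, a nonempty set $J_n(t)\subseteq[t]_{\mathsf A}$. It depends only on $[t]_{\mathsf A}$ if $n$ is declared public, and it is a singleton if $n$ is declared singular.
3. A set $v(p)\subseteq T$ for each variable $p$.

Put

$$[t]_{\mathsf{KA}}=\bigcup_{u\in[t]_{\mathsf K}}[u]_{\mathsf A},\qquad X_n(t)=\bigcup_{u\in[t]_{\mathsf K}}J_n(u).$$

A *clue at $t$* is a subset of $[t]_{\mathsf{KA}}$ that meets $[u]_{\mathsf A}$ for every $u\in[t]_{\mathsf K}$. The *required clues* for $\eta\in H^+$ are $[t]_{\mathsf{KA}}$, the sets $X_n(t)$ for $n\in C_\eta$, and also $[t]_{\mathsf K}$ if $\eta=\rho$.

A *skeleton* is a basic skeleton with, for each $\eta\in H^+$ and $t\in T$, a family $F_\eta(t)$ of clues at $t$. This family depends only on $[t]_{\mathsf K}$ and contains the required clues.

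We write $t\models\varphi$ for truth in a skeleton and $\|\varphi\|$ for the truth set. Variables are interpreted by $v$. Modalities $\mathsf K$, $\mathsf A$, and $@_n$ quantify universally over $[t]_{\mathsf K}$, $[t]_{\mathsf A}$, and $J_n(t)$. Finally,

$$t\models\mathsf W_\eta\varphi\quad\text{iff}\quad X\subseteq\|\varphi\|\text{ for some }X\in F_\eta(t).$$

### The Canonical Skeleton

Let $\Lambda$ be any set of formulae that contains the axioms and is closed under the rules. For $\Box\in\{\mathsf K,\mathsf A,@_n\}$, write $\Box^{-1}t=\{\psi\mid\Box\psi\in t\}$.

A nonempty set $T$ of maximal $\Lambda$-consistent sets is *rich* if, whenever $t\in T$ and $\Box\varphi\notin t$, some $u\in T$ includes $\Box^{-1}t$ and omits $\varphi$. If $\Lambda$ is consistent, the set of all maximal $\Lambda$-consistent sets is rich, by the usual existence lemma for normal modalities.

**Lemma 2.** *Every rich set $T$ carries a skeleton in which $t\models\varphi$ iff $\varphi\in t$.*

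*Proof.* Write $|\varphi|=\{t\in T\mid\varphi\in t\}$ and put $v(p)=|p|$. Let $[t]_{\mathsf K}$, $[t]_{\mathsf A}$, and $J_n(t)$ consist of the members of $T$ that include $\mathsf K^{-1}t$, $\mathsf A^{-1}t$, and $@_n^{-1}t$, respectively.

Axioms 1–3 make the first two into equivalence classes. Presence gives $J_n(t)\subseteq[t]_{\mathsf A}$. Reference and richness give $J_n(t)\ne\varnothing$. Publicity makes $@_n^{-1}t$ constant on $\mathsf A$-classes. Under Singularity, $@_n^{-1}t$ contains each formula or its negation, so it has at most one maximal consistent extension. By richness, $\Box\varphi\in t$ iff $\varphi$ belongs to every $\Box$-successor of $t$.

Let $F_\eta(t)$ consist of the required clues and the sets

$$[t]_{\mathsf{KA}}\cap|\psi|,\qquad\text{where }\mathsf W_\eta\psi\in t.\tag{1}$$

These sets adapt Epstein and Naumov's idea of using formulae as names. By axiom 6, the family depends only on $[t]_{\mathsf K}$. Each set (1) is a clue: if $u\in[t]_{\mathsf K}$, then $\mathsf W_\eta\psi\in u$, so $\mathsf A\neg\psi\notin u$ by axiom 4, and $[u]_{\mathsf A}$ meets $|\psi|$.

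To finish by induction on formulae, it suffices to show that $\mathsf W_\eta\varphi\in t$ iff some $X\in F_\eta(t)$ is included in $|\varphi|$. The forward direction follows from (1). For the converse, there are three cases.

- If $X$ has form (1), then $\mathsf{KA}(\psi\to\varphi)\in t$ and Know-All applies. This includes $X=[t]_{\mathsf{KA}}$, because $\mathsf W_\eta\top$ is a theorem.
- If $X=X_n(t)$ with $n\in C_\eta$, then $\mathsf K@_n\varphi\in t$ and Witness applies.
- If $\eta=\rho$ and $X=[t]_{\mathsf K}$, then $\mathsf K\varphi\in t$ and Self applies. ∎

The same proof works for the language without $\mathsf R$, with $F_\rho(t)$ consisting of the required clues.

### Scenes

Fix a skeleton. Choose a cardinal $\mu$ such that

$$\mu>|F_\eta(t)|+|C_\eta|+2\quad\text{for all }\eta\in H^+,\ t\in T.\tag{2}$$

Choose a set $D$ of agents with $|D|>\mu$ and $|D|\ge\mu\cdot(|T|+1)$. If $T$ and the signature are finite, choose $\mu$ and $D$ finite.

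For $\eta\in H$, let $M_\eta$ be a set of size $|D|$ consisting of the proper names in $C_\eta$ and of new, implicit names. Put $M_\rho=D$. We take these sets to be pairwise disjoint. Two facts hold whether $D$ is finite or infinite:

- Deleting fewer than $\mu$ elements from $D$ leaves at least $\mu\cdot|T|$ elements.
- An injection into $D$ from a subset of $M_\eta$ of size less than $\mu$ extends to a bijection $M_\eta\to D$.

**Definition 5.** A *scene* $\sigma$ on an $\mathsf A$-class $B$ consists of a map $\tau:D\to B$ that takes each value in $B$ at least $\mu$ times, and bijections $\beta_\eta:M_\eta\to D$ for $\eta\in H$. We require $J_n(t)=\{\tau(\beta_\eta(n))\}$ for all proper $n\in C_\eta$ and all $t\in B$.

Let $\beta_\rho$ be the identity. For $\eta\in H^+$ and $m\in M_\eta$, write $\sigma(m)=\tau(\beta_\eta(m))$.

**Lemma 3.** *Let $B$ be an $\mathsf A$-class and $h$ a partial map from $\bigcup_{\eta\in H^+}M_\eta$ to $B$. Suppose that $h$ is defined on fewer than $\mu$ elements of each $M_\eta$, and that it sends each proper name $n$ to the element of $J_n(t)$, where $t\in B$. Then some scene on $B$ agrees with $h$.*

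*Proof.* By the first fact, the restriction of $h$ to $D$ extends to a map $\tau:D\to B$ that takes each value at least $\mu$ times.

For each $\eta\in H$, well-order the elements $m\in M_\eta$ on which $h$ is defined. Successively choose distinct agents $\beta_\eta(m)\in\tau^{-1}(h(m))$. This is possible because fewer than $\mu$ agents have been used at each step. By the second fact, these choices extend to a bijection. ∎

In particular, every $\mathsf A$-class has a scene. For a set $G$ of scenes, write $G(m)=\{\sigma(m)\mid\sigma\in G\}$.

**Definition 6.** A set $G$ of scenes is *adequate for* $a\in D$ if there is $t\in T$ such that $G(a)=[t]_{\mathsf K}$ and

$$\{G(m)\mid m\in M_\eta\}=F_\eta(t)\quad\text{for all }\eta\in H^+.$$

**Lemma 4.** *For each agent $a$, every scene $\sigma_0$ belongs to a set adequate for $a$.*

*Proof.* Put $t=\sigma_0(a)$. Call $a$ and the proper names *reserved*.

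Each $X\in F_\eta(t)$ meets $[t]_{\mathsf A}$, so $\sigma_0$ sends at least $\mu$ elements of $M_\eta$ into $X$. By (2), we can choose pairwise distinct unreserved elements $m_{\eta,X}\in M_\eta$ with $\sigma_0(m_{\eta,X})\in X$, for all $\eta\in H^+$ and $X\in F_\eta(t)$. Define

$$g(m)=\begin{cases}X&\text{if }m=m_{\eta,X},\\ X_m(t)&\text{if }m\text{ is a proper name},\\ [t]_{\mathsf K}&\text{if }m=a,\\ [t]_{\mathsf{KA}}&\text{otherwise.}\end{cases}$$

Then $g$ maps $M_\eta$ onto $F_\eta(t)$. Let $G$ be the set of all scenes $\sigma$ such that $\sigma(m)\in g(m)$ for every $m$. It contains $\sigma_0$, so it suffices to prove that $G(m)=g(m)$ for every $m$.

Fix $m_0$ and $x\in g(m_0)$. We need $\sigma\in G$ with $\sigma(m_0)=x$. Choose $u\in[t]_{\mathsf K}$ with $x\in[u]_{\mathsf A}$. If $m_0=a$, take $u=x$. If $m_0$ is a proper name, take $u$ with $J_{m_0}(u)=\{x\}$.

Define a partial map $h$ into $[u]_{\mathsf A}$ as follows.

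- $h(m_0)=x$ and $h(a)=u$.
- $h(n)$ is the element of $J_n(u)$, for each proper name $n$.
- $h(m_{\eta,X})$ is any element of $X\cap[u]_{\mathsf A}$, for each $m_{\eta,X}\ne m_0$.

The choice of $u$ makes these conditions compatible. The sets in the last condition are nonempty because each $X$ is a clue.

By (2) and Lemma 3, some scene $\sigma$ on $[u]_{\mathsf A}$ agrees with $h$. On the domain of $h$ we have $\sigma(m)\in g(m)$ by construction. Outside it, $\sigma(m)\in[u]_{\mathsf A}\subseteq[t]_{\mathsf{KA}}=g(m)$. Hence $\sigma\in G$. ∎

### The Cover Model

**Lemma 5.** *For every skeleton there are a cover model and a surjection from its views onto $T$ that preserves the truth values of all formulae. Each name space of the model has an implicit name. If $T$ and the signature are finite, so is the model.*

*Proof.* The set of agents is $D$. A state is a pair $(\sigma,f)$, where $\sigma$ is a scene and, for each agent $a$, the set $f(a)$ is adequate for $a$ and contains $\sigma$. All agents are present in all states, and

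$$(\sigma,f)\sim_a(\sigma',f')\quad\text{iff}\quad f(a)=f'(a).$$

Put $N_\eta=M_\eta\cup C_\eta$. At the view $(a,(\sigma,f))$, names and variables are interpreted as follows.

- A name $m\in M_\eta$ refers to $\beta_\eta(m)$, where $\beta_\eta$ is taken from $\sigma$.
- A non-proper explicit name $n$ refers to all agents $b$ with $\sigma(b)\in J_n(\sigma(a))$. If $n$ is declared singular, we keep only the least such $b$ in a fixed well-order of $D$.
- A variable $p$ holds iff $\sigma(a)\in v(p)$.

All declarations are respected, and this is a cover model. Implicit names exist because $|M_\eta|>|C_\eta|$. The finiteness claim follows from the choice of $D$.

Map the view $(a,(\sigma,f))$ to $\sigma(a)$. By Lemma 4 every scene occurs in a state, so this map is onto $T$.

Fix a view and put $t=\sigma(a)$ and $G=f(a)$. The scenes of the states that $a$ cannot distinguish from $(\sigma,f)$ are exactly the members of $G$. Indeed, given $\sigma'\in G$, put $f'(a)=G$ and use Lemma 4 to define $f'$ on the other agents. Since $t\in G(a)$, Definition 6 holds with this point $t$.

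We now prove preservation of truth by induction. The atomic and Boolean cases are immediate. The case of $\mathsf A$ holds because $\sigma$ maps $D$ onto $[t]_{\mathsf A}$. The case of $@_n$ holds because $\sigma$ maps the referents of $n$ onto $J_n(t)$. The case of $\mathsf K$ holds because $G(a)=[t]_{\mathsf K}$.

Consider $\mathsf W_\eta\varphi$, including the case $\eta=\rho$. By the induction hypothesis, $m\in M_\eta$ is a witness iff $G(m)\subseteq\|\varphi\|$. The sets $G(m)$ are exactly the members of $F_\eta(t)$. The only other possible witnesses are the non-proper names $n\in C_\eta$. Such a name is a witness iff $X_n(t)\subseteq\|\varphi\|$, and $X_n(t)$ already belongs to $F_\eta(t)$. So a witness exists iff $t\models\mathsf W_\eta\varphi$. ∎

**Theorem 1.** *If $\Gamma\nvdash\varphi$, then some view of a countable cover model satisfies all of $\Gamma$ and refutes $\varphi$. The same holds for the language and system without $\mathsf R$.*

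*Proof.* Extend $\Gamma\cup\{\neg\varphi\}$ to a maximal consistent set. Apply Lemma 2 to the set of all maximal consistent sets, and then apply Lemma 5. This gives a cover model with the required view.

Regard that model as a first-order structure in a countable language, with constants for the explicit names and predicates for the name spaces and covers. Definitions 1–3 are first-order. Hence a countable elementary substructure that contains the view is a cover model with the same truth values at its views. ∎

By Lemmas 1, 2, and 5, a formula is satisfiable in a model iff it is true at a point of a skeleton.

## Finite Models and Complexity

A model restricts to any smaller signature: we forget the dropped name spaces and treat the other dropped names as implicit. Conversely, a model from Lemma 5 expands to any larger signature without changing the truth of old formulae. Each new explicit name in an old space copies an implicit name, and all names in a new space refer to one fixed agent.

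Thus, satisfiability of $\varphi$ depends only on the finite signature of the names and name spaces that it involves. In the proofs of this section the signature is finite. An input formula is assumed to specify the name space and the declarations of each of its names.

### Eliminating Know-Who

A formula is *basic* if it contains no $\mathsf W_\eta$ with $\eta\in H^+$. Fix $\varphi$, and let $\Omega_\eta$ be the set of its subformulae that begin with $\mathsf W_\eta$. Take fresh variables $p_\omega,q_\omega$ for each such subformula $\omega$.

The translation $*$ fixes variables and commutes with the Boolean connectives, $\mathsf K$, $\mathsf A$, and $@_n$. It sends $\mathsf W_\eta\psi$ to

$$\mathsf{KA}\psi^*\ \vee\bigvee_{n\in C_\eta}\mathsf K@_n\psi^*\ \vee\bigvee_{\omega\in\Omega_\eta}\mathsf K\big(q_\omega\wedge\mathsf Ep_\omega\wedge\mathsf A(p_\omega\to\psi^*)\big),\tag{3}$$

with the additional disjunct $\mathsf K\psi^*$ if $\eta=\rho$. The basic formula $\varphi^*$ has polynomially many distinct subformulae. Our algorithms store each of them once.

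**Lemma 6.** *Formula $\varphi$ is true at a point of some skeleton on a set $T$ iff $\varphi^*$ is true at a point of some basic skeleton on $T$.*

*Proof.* ($\Rightarrow$) For $\omega=\mathsf W_\eta\chi$, put $v(p_\omega)=\|\chi\|$ and $v(q_\omega)=\|\omega\|$. We show by induction that each subformula of $\varphi$ has the same truth set as its translation.

If $t\models\mathsf W_\eta\psi$, then $\mathsf W_\eta\psi$ and $\mathsf E\psi$ hold throughout $[t]_{\mathsf K}$. So the disjunct of (3) indexed by $\omega=\mathsf W_\eta\psi$ holds at $t$.

Conversely, suppose that the disjunct indexed by $\omega=\mathsf W_\eta\chi$ holds at $t$. Then $t\models\omega$, so some $X\in F_\eta(t)$ satisfies $X\subseteq\|\chi\|\cap[t]_{\mathsf{KA}}\subseteq\|\psi\|$. Each other disjunct says that a required clue is included in $\|\psi\|$.

($\Leftarrow$) Let $F_\eta(t)$ consist of the required clues and the sets $[t]_{\mathsf{KA}}\cap v(p_\omega)$ for those $\omega\in\Omega_\eta$ with $t\models\mathsf K(q_\omega\wedge\mathsf Ep_\omega)$. This is a skeleton, and (3) says exactly that a member of $F_\eta(t)$ is included in $\|\psi^*\|$. Induction finishes the proof. ∎

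### Clusters

Let $\Sigma$ be a finite set of basic formulae closed under subformulae. A *$\Sigma$-type* is a subset of $\Sigma$ that respects the truth tables of $\neg$ and $\to$. It is *realizable* if it is the set of members of $\Sigma$ true at some point of a basic skeleton.

Let $\Sigma^{\mathsf K}$ consist of all subformulae of the formulae $\mathsf K\psi\in\Sigma$. Let $\Sigma^{\mathsf A}$ consist of all subformulae of the formulae $\mathsf A\psi\in\Sigma$ and $@_n\psi\in\Sigma$.

A set $B$ of $\Sigma$-types is a *$\mathsf K$-cluster* if, for all $u\in B$ and $\mathsf K\psi\in\Sigma$, we have $\mathsf K\psi\in u$ iff $\psi$ belongs to every member of $B$. It is an *$\mathsf A$-cluster* if the following conditions hold.

- **(a)** Its members agree on all formulae $\mathsf A\psi$, and on all formulae $@_n\psi$ with $n$ declared public.
- **(b)** For $u\in B$ and $\mathsf A\psi\in\Sigma$, we have $\mathsf A\psi\in u$ iff $\psi$ belongs to every member of $B$.
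- **(c)** For each $u\in B$ and explicit name $n$, there is a nonempty $J\subseteq B$, a singleton if $n$ is declared singular, such that for $@_n\psi\in\Sigma$ we have $@_n\psi\in u$ iff $\psi$ belongs to every member of $J$.

By (a), if $n$ is declared public, one set $J$ serves for all $u$.

**Lemma 7.** *The following are equivalent for a $\Sigma$-type $t$.*

1. *$t$ is realizable.*
2. *$t$ belongs to an $\mathsf A$-cluster $B$ such that $u\cap\Sigma^{\mathsf K}$ is a realizable $\Sigma^{\mathsf K}$-type for each $u\in B$.*
3. *$t$ belongs to a $\mathsf K$-cluster $B$ such that $u\cap\Sigma^{\mathsf A}$ is a realizable $\Sigma^{\mathsf A}$-type for each $u\in B$.*

*If the restricted types in item 2 or item 3 are realized in finite basic skeletons, then so is $t$.*

*Proof.* If a point realizes $t$, the types in its $\mathsf A$-class give item 2, and the types in its $\mathsf K$-class give item 3.

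Assume item 2. Take disjoint basic skeletons, one for each $u\in B$, with points $w_u$ realizing $u\cap\Sigma^{\mathsf K}$. Add $B$ to their union as a new $\mathsf A$-class. Define $J_n$ on $B$ by (c), using one common set for each public name. Put $u$ into the $\mathsf K$-class of $w_u$, and let a variable hold at $u$ iff it belongs to $u$.

We prove two statements by simultaneous induction on $\psi\in\Sigma$: that $u\models\psi$ iff $\psi\in u$ for each $u\in B$, and that the old points keep their truth values for $\psi$ if $\psi\in\Sigma^{\mathsf K}$.

For $\mathsf A$ and $@_n$, use (b) and (c) at the new points. At the old points these modalities have the same successors as before. If $\psi=\mathsf K\chi$, then $\psi,\chi\in\Sigma^{\mathsf K}$. By the induction hypothesis, $u$ and $w_u$ agree on $\chi$. Hence adding $u$ does not change the value of $\mathsf K\chi$ on the class of $w_u$, and this value is true iff $\mathsf K\chi\in u$. The other cases are immediate.

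Assume item 3. Now let $w_u$ realize $u\cap\Sigma^{\mathsf A}$. Add $B$ as a new $\mathsf K$-class, put $u$ into the $\mathsf A$-class of $w_u$, and set $J_n(u)=J_n(w_u)$. This respects the declarations. The same induction applies with $\mathsf K$ and $\mathsf A$ interchanged. In the case of $@_n\chi$, the points $u$ and $w_u$ have the same successors, all of which are old.

Both constructions preserve finiteness. ∎

Let $\Sigma_0$ be the set of subformulae of $\varphi^*$. Put $\Sigma_1=\Sigma_0^{\mathsf K}$, $\Sigma_2=\Sigma_1^{\mathsf A}$, $\Sigma_3=\Sigma_2^{\mathsf K}$, and so on. From $\Sigma_1$ onward, the modal depth strictly decreases until the set is empty. This happens within $|\Sigma_0|+1$ steps. The empty type is realized in a one-point skeleton. By Lemma 7 and backward induction, every realizable $\Sigma_i$-type is realized in a finite basic skeleton.

**Theorem 2.** *Over a finite signature, every non-theorem is false at a view of a finite cover model.*

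*Proof.* Let $\varphi$ be the negation of the non-theorem. By Lemmas 2 and 6, $\varphi^*$ is true at a point of a basic skeleton. By the preceding paragraph, this skeleton can be taken finite. Apply Lemmas 6 and 5. ∎

### Complexity

Call a signature *light* if all explicit names are declared public, with the possible exception of one name that is declared singular.

**Lemma 8.** *Satisfiability is in EXPTIME. For a light signature it is in PSPACE.*

*Proof.* By Lemma 6, we must decide whether some realizable $\Sigma_0$-type contains $\varphi^*$.

For the first claim, compute the realizable $\Sigma_i$-types from the last level to the first, using Lemma 7. Consider a level that uses $\mathsf A$-clusters. Start with all types whose restriction to $\Sigma_{i+1}$ is realizable, and divide them into groups by condition (a). Delete each type that contains some $\mathsf A\psi$ but not $\psi$. Then repeatedly delete any type for which the remaining members of its group do not provide the witnesses required by (b) and (c). To test (c) for a non-singular name, it suffices to try the set of all remaining members that include $@_n^{-1}u$.

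No member of a cluster contained in a group is ever deleted, and what remains of a group is a cluster. Levels that use $\mathsf K$-clusters are treated in the same way, grouping by $\mathsf K$-formulae and omitting (c). The total time is polynomial in $2^{|\Sigma_0|}$.

For the second claim, we give a nondeterministic recursive test for realizability of a $\Sigma_i$-type $t$. It guesses a cluster and recursively tests the restriction of each guessed type to $\Sigma_{i+1}$. A $\mathsf K$-cluster can be reduced to $t$ and one witness for each $\mathsf K\psi\in\Sigma_i\setminus t$, so it can be guessed outright.

An $\mathsf A$-cluster containing $t$ has a subset $B_0$ of polynomial size that satisfies (a), (b), and condition (c) for the public names. To obtain it, keep $t$ and one witness for each $\mathsf A\psi\in\Sigma_i\setminus t$. For each public $n$, also keep one member of its set $J$, and one witness in $J$ for each $@_n\psi\in\Sigma_i\setminus t$. The test guesses and checks such a set $B_0$. If all names are public, $B_0$ is a cluster.

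Otherwise there is one remaining name $e$, which is singular. For each $u_0\in B_0$, the test guesses types $u_1,\dots,u_\ell$, where $\ell=2^{|\Sigma_i|}$. It stores only a counter and two consecutive types, and checks that:

- each $u_j$ agrees with $t$ as in (a);
- each $u_j$ includes $\mathsf A^{-1}t$;
- $@_e\psi\in u_j$ iff $\psi\in u_{j+1}$, for all $@_e\psi\in\Sigma_i$ and $j<\ell$.

Such sequences exist inside any cluster that includes $B_0$. Conversely, each sequence contains a repetition. Cut each sequence at its first repetition. Every retained type then has a retained $e$-successor, so the retained types form a cluster that includes $B_0$.

Each call uses polynomial space and the recursion has polynomial depth. Savitch's theorem finishes the proof. ∎

We use two known lower bounds. Satisfiability over Kripke models with two equivalence relations is PSPACE-hard (Halpern and Moses 1992). Satisfiability over arbitrary Kripke models, for one box $\Box$ together with the universal modality $[\forall]$, is EXPTIME-hard (Spaan 1993; Hemaspaandra 1996).

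**Lemma 9.** *Satisfiability is PSPACE-hard for every signature, and EXPTIME-hard for every signature that is not light.*

*Proof.* Every Kripke model with two equivalence relations expands to a skeleton. Let each $J_n$ select a fixed point of each $\mathsf A$-class, and take only the required clues. So the first claim already holds for formulae built with $\mathsf K$ and $\mathsf A$.

For the second claim, let $\theta$ be a formula with $\Box$ and $[\forall]$ that has $b$ subformulae. Let $q$ be a fresh variable. If some name $n$ is declared neither public nor singular, put

$$\boxdot\alpha=@_n(q\to\alpha).$$

Otherwise there are two singular names $n,m$ that are not declared public, and we put

$$\boxdot\alpha=\bigwedge_{i<b}@_n@_m^{\,i}(q\to\alpha).$$

Take a variable $x_\psi$ for each subformula $\psi$ of $\theta$. Let $\gamma$ be the conjunction of the following equivalences, one for each compound subformula:

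$$x_{\neg\psi}\leftrightarrow\neg x_\psi,\quad x_{\psi\to\chi}\leftrightarrow(x_\psi\to x_\chi),\quad x_{\Box\psi}\leftrightarrow\boxdot x_\psi,\quad x_{[\forall]\psi}\leftrightarrow\mathsf A(q\to x_\psi).$$

The formula $\theta'=q\wedge x_\theta\wedge\mathsf A(q\to\gamma)$ has polynomial size. If it holds at a point $t$ of a skeleton, then the $q$-points of $[t]_{\mathsf A}$, with the relation over which $\boxdot$ quantifies, form a Kripke model of $\theta$.

Conversely, take a Kripke model of $\theta$. We may assume that each world has at most $b$ successors, by keeping one witness for each false box subformula. We build a skeleton with one $\mathsf A$-class and singleton $\mathsf K$-classes.

In the first case, the points are the worlds and a sink. The set $J_n(w)$ consists of the sink and the successors of $w$, if any. Each world represents itself.

In the second case, the points are the lists of at most $b$ worlds. A nonempty list represents its first entry, and the empty list is the sink. The map $J_m$ deletes the first entry. The map $J_n$ sends a list to a fixed list of all successors of its first entry. Both maps fix the sink.

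In either case, let $q$ fail only at the sink, and let $x_\psi$ hold at the points that represent $\psi$-worlds. All other names refer to the sink. Then $\theta'$ holds at any point that represents a $\theta$-world. ∎

Lemmas 8 and 9 give the classification.

**Theorem 3.** *Satisfiability is PSPACE-complete if all explicit names are declared public, with the possible exception of one name declared singular. For every other signature it is EXPTIME-complete.*

## Fully Explicit Name Spaces

So far, a model could contain names absent from the language. Epstein and Naumov's question about explicit names can also be read as requiring a modality $@_n$ for every name. In this section each $C_\eta$ with $\eta\in H$ is nonempty. A model is *closed* if $N_\eta=C_\eta$ for all $\eta\in H$.

Let $\vdash_c$ extend our system by the following scheme, for each $\eta\in H$ with $C_\eta$ finite:

$$\text{Closure:}\qquad\mathsf W_\eta\varphi\to\bigvee_{n\in C_\eta}\mathsf K@_n\varphi.$$

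We also define an infinitary system. *Contexts* are given by $L::=\#\mid\chi\to L\mid\mathsf KL\mid\mathsf AL\mid@_nL$, where $\chi$ is a formula. We write $L(\psi)$ for the result of replacing $\#$ by $\psi$. For $\eta\in H$, the *Naming rule* is

$$\frac{L(\neg\mathsf K@_n\varphi)\quad\text{for all }n\in C_\eta}{L(\neg\mathsf W_\eta\varphi)}.$$

Let $\Lambda_\omega$ be the closure of our axioms under the Naming rule and the earlier rules. A *theory* is a set that includes $\Lambda_\omega$ and is closed under Modus Ponens and the Naming rule. Write $\Gamma\vdash_\omega\varphi$ if every theory that includes $\Gamma$ contains $\varphi$.

**Lemma 10.** *Let $H_0\subseteq H$. Suppose that in a model, whenever $\eta\in H_0$ and $\mathsf W_\eta\varphi$ holds at a view, so does $\mathsf K@_n\varphi$ for some $n\in C_\eta$. Then deleting the implicit names of the spaces in $H_0$ changes no truth values.*

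*Proof.* Use induction on formulae. Deletion creates no witnesses, and each true formula $\mathsf W_\eta\varphi$ with $\eta\in H_0$ has an explicit witness, which survives. ∎

**Theorem 4.** *Over closed models, the following hold.*

1. *System $\vdash_c$ proves exactly the valid formulae. It is strongly complete if every $C_\eta$ is finite.*
2. *If some $C_\eta$ is infinite, no sound system with finite proofs is strongly complete.*
3. *System $\vdash_\omega$ is sound and strongly complete.*

*Proof.* (1) Closure is valid in closed models by Definition 3. If all sets $C_\eta$ are finite, apply Lemmas 2, 5, and 10 to the maximal $\vdash_c$-consistent sets.

In general, suppose $\nvdash_c\varphi$. Reduce each infinite $C_\eta$ to the names occurring in $\varphi$, and keep the Closure axioms only for the spaces that were finite originally. Formula $\neg\varphi$ is consistent in this smaller system. The proof of Theorem 1 gives a countable countermodel in which the retained Closure axioms hold everywhere. Each of its spaces has an implicit name, and all implicit names are public and singular.

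Delete the implicit names of the originally finite spaces by Lemma 10. In each other space, choose a surjection from the infinitely many removed explicit names onto the implicit names. Let each removed name copy its image, and then discard the implicit names. The result is a closed model of the full signature in which $\varphi$ is still false.

(2) The set $\{\mathsf W_\eta p\}\cup\{\neg\mathsf K@_np\mid n\in C_\eta\}$ has no closed model. Each finite subset has one. Take one state and two agents, exactly one of whom satisfies $p$. Let one unmentioned name in $C_\eta$ refer to that agent, and let all other names refer to the other agent.

(3) Induction on $L$ shows that the Naming rule preserves truth at each view of a closed model. This gives soundness.

Let $Y$ be a theory. By the definition of contexts, $Y+\chi=\{\psi\mid\chi\to\psi\in Y\}$ is a theory, and so is $\Box^{-1}Y$ for $\Box\in\{\mathsf K,\mathsf A,@_n\}$. The theory $Y+\chi$ includes $Y\cup\{\chi\}$. It is consistent iff $\neg\chi\notin Y$.

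Suppose $\varphi\notin Y$. Starting with $Y+\neg\varphi$, go through all formulae and all instances of the Naming rule; there are countably many. At a formula, use $+$ to add it or its negation consistently. At an instance whose conclusion is missing from the current theory, some premise is also missing, and we add the negation of that premise. The union is maximal consistent and closed under the Naming rule. So $Y$ extends to a maximal consistent theory that omits $\varphi$.

If $\Gamma\nvdash_\omega\varphi$, some maximal consistent theory therefore includes $\Gamma$ and omits $\varphi$. Applying the same argument to the theories $\Box^{-1}t$ shows that the set of maximal consistent theories is rich. By the Naming rule with $L=\#$, any such theory that contains $\mathsf W_\eta\psi$ with $\eta\in H$ contains $\mathsf K@_n\psi$ for some $n\in C_\eta$. Lemmas 2, 5, and 10 give the required closed model. ∎

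## Finite Name Spaces

We return to the original language and write $\mathsf W$ without an index. By Theorem 1, requiring all names to be public does not change the logic. We now fix the number of names to be a finite $k\ge1$. Consider two schemes:

$$\text{Pigeonhole}_k:\quad\bigwedge_{0\le i\le k}\mathsf W\varphi_i\to\bigvee_{0\le i<j\le k}\mathsf W(\varphi_i\wedge\varphi_j),$$

$$\text{Shared Name}:\quad\mathsf W(\mathsf{EW}\varphi\to\varphi).$$

**Lemma 11.** *The original system with Pigeonhole$_k$ is sound and strongly complete for models with exactly $k$ names.*

*Proof.* Among $k+1$ witnesses, two coincide. This gives soundness.

For completeness, take the skeleton of Lemma 2 on all maximal consistent sets of the extended system. Fix a class $[t]_{\mathsf K}$ and put $\Delta=\{\varphi\mid\mathsf W\varphi\in t\}$. This set depends only on the class. It contains $\top$, and it is closed under provable implication by Know-All and Necessitation.

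Call two formulae *separated* if their conjunction is not in $\Delta$. Choose a longest list $\varphi_1,\dots,\varphi_r$ of pairwise separated members of $\Delta$. Pigeonhole$_k$ gives $1\le r\le k$. Put

$$\Delta_i=\{\psi\mid\psi\wedge\varphi_i\in\Delta\}.$$

By the choice of the list, $\Delta=\Delta_1\cup\dots\cup\Delta_r$.

Each $\Delta_i$ is closed under conjunction. Indeed, if $\psi,\chi\in\Delta_i$, then $\psi\wedge\varphi_i$ and $\chi\wedge\varphi_i$ belong to $\Delta$ and are separated from every $\varphi_j$ with $j\neq i$. They cannot be separated from each other, because substituting the two for $\varphi_i$ would give a longer list. Hence $\psi\wedge\chi\in\Delta_i$.

Repeat one of these sets if necessary to obtain $\Delta_1,\dots,\Delta_k$, and put

$$X_i=\{x\in[t]_{\mathsf{KA}}\mid\Delta_i\subseteq x\}.$$

For $u\in[t]_{\mathsf K}$, Know-Nobody gives $\mathsf E\psi\in u$ for every $\psi\in\Delta_i$. By closure under conjunction, $\mathsf A^{-1}u\cup\Delta_i$ is consistent. So $J_i(u)=X_i\cap[u]_{\mathsf A}$ is nonempty.

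We claim that $\mathsf W\varphi\in t$ iff $X_i\subseteq|\varphi|$ for some $i$. The forward direction holds because the sets $\Delta_i$ cover $\Delta$. Suppose $\mathsf W\varphi\notin t$ and fix $i$. By Know-All, $\mathsf{KA}(\psi\to\varphi)\notin t$ for every $\psi\in\Delta_i$. By closure under conjunction, the set

$$\mathsf K^{-1}t\cup\{\mathsf E(\psi\wedge\neg\varphi)\mid\psi\in\Delta_i\}$$

is consistent. Extend it to $u\in[t]_{\mathsf K}$. For the same reason, $\mathsf A^{-1}u\cup\Delta_i\cup\{\neg\varphi\}$ is consistent. Any maximal consistent extension of it lies in $X_i\setminus|\varphi|$. This proves the claim.

Do this for every $\mathsf K$-class. Treat $1,\dots,k$ as explicit names with no declarations, interpreted by the maps $J_i$. Replace the family of clues for $\mathsf W$ by $\{X_1,\dots,X_k,[t]_{\mathsf{KA}}\}$. By the claim, truth of formulae of the original language is still membership. Closure holds at every point. Lemmas 5 and 10 now give a model with exactly $k$ names. ∎

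**Lemma 12.** *The original system with Pigeonhole$_1$ and Shared Name is sound and strongly complete for models whose only name is public.*

*Proof.* Suppose that a referent $b$ of the name in a state $s$ satisfies $\mathsf{EW}\varphi$. Then some agent satisfies $\mathsf W\varphi$ in $s$. Since the only name is public, all its referents in $s$ satisfy $\varphi$, including $b$. So Shared Name is valid.

For completeness, use the construction of Lemma 11 with $k=1$. Here $J_1(u)$ consists of the points $x\in[u]_{\mathsf A}$ that contain every $\varphi$ with $\mathsf W\varphi\in u$.

Let $x\in J_1(u)$ and $u'\in[u]_{\mathsf A}$. If $\mathsf W\varphi\in u'$, then $\mathsf{EW}\varphi\in x$. Shared Name at $u$ gives $(\mathsf{EW}\varphi\to\varphi)\in x$, so $\varphi\in x$. Thus $x\in J_1(u')$.

By symmetry, $J_1$ is constant on $\mathsf A$-classes. We can therefore declare the name public before applying Lemmas 5 and 10. ∎

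**Lemma 13.** *Let $k\ge2$ and $m\ge1$. Let $\Gamma$ be a set of formulae that are valid in all models with exactly $k$ names, all public, and that each have at most $m$ variables. Then some formula valid in these models is not derivable from tautologies and substitution instances of $\Gamma$ by Modus Ponens and Necessitation.*

*Proof.* Take a set $U$ with $k\cdot2^m+1$ elements, and let $Z$ be the set of its $k$-element subsets. Let $T$ be the disjoint union of $U$ and $Z$.

Define a skeleton without a valuation, $\mathfrak F$, on $T$. It has one $\mathsf A$-class and singleton $\mathsf K$-classes. The clues for $\mathsf W$ are $U$ and $T$ at each $u\in U$, and $U\setminus z$ and $T$ at each $z\in Z$. Call a formula valid in $\mathfrak F$ if it holds everywhere under every valuation. Tautologies are valid in $\mathfrak F$, and substitution and the rules preserve this validity.

*Claim 1. Every member of $\Gamma$ is valid in $\mathfrak F$.*

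Fix a member of $\Gamma$ and a valuation, and consider only formulae in that member's variables. Some set $U_0\subseteq U$ of more than $k$ points agrees on these variables. Its points agree on all formulae, because $\mathsf K\psi$ is equivalent to $\psi$ and because $\mathsf A\psi$ and $\mathsf W\psi$ are constant on $U$.

Put $Y_u=U$ for $u\in U$, and $Y_z=(U\setminus z)\cup U_0$ for $z\in Z$. Since $U_0\setminus z\neq\varnothing$, for every $a\in T$ we have

$$a\models\mathsf W\psi\quad\text{iff}\quad Y_a\subseteq\|\psi\|.\tag{4}$$

We build a model with $k$ public names. Its agents are the points of $T$, present in all states. Call a tuple $x\in U^k$ *admissible* if some coordinate lies in $U_0$. A state is a pair $(x,f)$, where $x$ is admissible and $f:T\to\{1,\dots,k\}$ satisfies $x_{f(a)}\in Y_a$ for all $a$. Put $(x,f)\sim_a(x',f')$ iff $f(a)=f'(a)$. In state $(x,f)$, name $i$ refers to $x_i$. A variable holds at $(a,(x,f))$ iff it holds at $a$ in $\mathfrak F$.

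Consider the $\sim_a$-class in which $f(a)=i$. Since $U_0\subseteq Y_b$ for every $b$, the tuples occurring in this class are exactly the admissible tuples with $x_i\in Y_a$. Over these tuples, name $i$ ranges over all of $Y_a$, because $k\ge2$ and another coordinate can be placed in $U_0$. Each other name ranges over all of $U$, because coordinate $i$ can be placed in $U_0$.

Since $Y_a\subseteq U$, induction using (4) gives $(a,(x,f))\Vdash\psi$ iff $a\models\psi$. The chosen member of $\Gamma$ is valid in this model, so it holds at every point of $\mathfrak F$.

*Claim 2. The formula*

$$\delta=\mathsf A\bigwedge_{u\ne u'\in U}\neg(p_u\wedge p_{u'})\ \to\ \bigvee_{z\in Z}\neg\mathsf{EW}\bigvee_{u\in U\setminus z}p_u$$

*is valid in all models with $k$ public names, but not in $\mathfrak F$.*

Suppose that the antecedent holds in a state of such a model. Choose a referent $b_i$ of each name $i$ in this state. Each $b_i$ satisfies at most one variable $p_u$. Hence some $z\in Z$ contains every $u$ such that $p_u$ holds of some $b_i$. No $b_i$ satisfies $\bigvee_{u\in U\setminus z}p_u$. Since the names are public, no agent in this state has a witness for that disjunction. So the consequent holds.

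In $\mathfrak F$, let $p_u$ hold only at $u$. The antecedent is true, and each $z\in Z$ satisfies $\mathsf W\bigvee_{u\in U\setminus z}p_u$. So $\delta$ is false.

By the two claims, $\delta$ is the required formula. ∎

Lemmas 11–13 give the last theorem. A finite axiomatization here means finitely many axiom schemes, used with tautologies, Modus Ponens, and the Necessitation rules.

**Theorem 5.** *Let $k\ge1$ be finite. In the original language, the logic of models with exactly $k$ names is strongly axiomatized by the original system with Pigeonhole$_k$. The logic of models with exactly $k$ names, all public, has a finite axiomatization iff $k=1$. For $k\ge2$, it has no axiomatization by schemes with a bounded number of variables under these rules.*

## Conclusion

The axioms of Epstein and Naumov remain complete when all agents exist everywhere and names form a conceptual cover. Six further schemes add explicit names and de re know-who, for countably many name spaces. The resulting logic has the finite model property over finite signatures. It is PSPACE-complete or EXPTIME-complete according to the declarations of its explicit names.

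Further principles are needed when the supply of names is fixed. Infinite name spaces in which every name is explicit require an infinitary rule for strong completeness. In the original language, finitely many public names, at least two, require infinitely many schemes under the standard rules. We leave open the problem of finding a transparent infinite axiomatization for that case.
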